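\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\begin{document}
\title{Ergodicity of Matsubara Mode Path Integral Molecular Dynamics,\\
Uniformly in the Temperature and the Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
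Path integral molecular dynamics (PIMD) computes quantum thermal averages by sampling loops whose length is the inverse temperature $\beta$. For loops with $N$ Matsubara modes and $D\ge N$ quadrature points, Ye and Zhou proved that the preconditioned Langevin dynamics converges at a rate independent of $N$. For non-convex potentials their rate is exponentially small in $\beta$ and in the number of particles. Under weaker assumptions on the potential, we prove decay of the relative entropy at a rate independent of $\beta$, $N$ and $D$, provided that $N/\beta$ exceeds a constant and $\beta/D$ is bounded. A lower bound on $N/\beta$ is necessary. For weakly interacting particles the rate is also independent of their number, and for $N\le D$ no preconditioning is needed. The results cover the standard PIMD as well. We also prove the conjecture of Ye and Zhou on the case $N>D$. The main tool is a log-Sobolev inequality for non-convex potentials whose Hessian is close in operator norm to a block tridiagonal matrix.
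\end{abstract}

\noindent\textbf{AMS subject classifications:} 37A30, 60J60, 81S40, 82B31\\
\textbf{Key words:} path integral molecular dynamics, Matsubara modes, low temperature, log-Sobolev inequality, hypocoercivity.

\section{Introduction}
The equilibrium properties of molecules and crystals with light nuclei are given by quantum thermal averages, and quantum effects are strongest at low temperature. The Feynman path integral \cite{FH} writes such an average as an expectation over loops of length $\beta$, the inverse temperature. Path integral molecular dynamics (PIMD) samples these loops with a stochastic dynamics. In the standard PIMD a loop is represented by $N$ beads. In the Matsubara mode PIMD it is represented by $N$ Fourier modes, and its potential energy is evaluated at $D$ quadrature points. The cost of either method depends on how fast the dynamics reaches equilibrium.

Convergence rates independent of $N$ were studied for quadratic potentials in \cite{LLZ,KBM}, and obtained for preconditioned Hamiltonian Monte Carlo in \cite{BE}. The closest work to ours is that of Ye and Zhou \cite{YZ}. They assume that, for some $a>0$,
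\begin{enumerate}
\item[(i)] $V^a(q)=V(q)-a|q|^2/2$ is the sum of a convex function and a function bounded by $M_1$;
\item[(ii)] $\|\nabla^2V^a\|\le M_2$;
\item[(iii)] $N\le D$.
\end{enumerate}
They prove that an entropy-like quantity decays like $e^{-2\lambda_2t}$ along the preconditioned underdamped Langevin dynamics, where
\begin{equation}\label{old}
\lambda_2=\frac{a^2}{3M_2^2+5a^2}\exp(-4\beta M_1),
\end{equation}
and they conjecture that (iii) is unnecessary. The bound \eqref{old} is exponentially small in $\beta$. For $n$ particles in non-convex wells $M_1$ is proportional to $n$, so the bound is exponentially small in $n$ too.

The main contribution of this paper is to remove both exponential factors.
\begin{enumerate}
\item \textbf{Temperature.} Under an assumption weaker than (i)(ii), the rate does not depend on $\beta$, $N$ or $D$, as long as $\beta/D$ is bounded and $\beta/N$ is below a constant. For the standard PIMD any bound on $\beta/N$ suffices. For a symmetric double well, the rate tends to zero if $\beta/N\to\infty$.
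\item \textbf{Number of particles.} The rate does not depend on $n$ if the Hessian of the interaction is small in operator norm. No sign, symmetry or decay of the interaction is required, and the wells may be arbitrarily deep.
\item \textbf{Thermostat.} The relative entropy itself decays, for a class of masses and damping rates. When $N\le D$ this class includes the stiff dynamics without preconditioning.
\item \textbf{The case $N>D$.} At any fixed temperature, (iii) can be dropped, with an explicit rate.
\end{enumerate}

Uniformity in $\beta$ is plausible because a loop is a one-dimensional spin system of volume $\beta$. For real spins on a fixed one-dimensional lattice, uniform log-Sobolev inequalities are due to Zegarlinski \cite{Z} for finite range couplings, and to Menz and Nittka \cite{MN} for couplings of order $|i-j|^{-2-\alpha}$. Bauerschmidt and Dagallier \cite{BD} obtain uniformity in the lattice spacing for scalar $\varphi^4$ models from correlation inequalities. For quantum crystals of small mass, uniqueness of the Gibbs state at all temperatures is proved in \cite{AKKR}. These results do not apply to Matsubara modes. The Fourier cutoff destroys the Markov property in imaginary time, and its kernel oscillates and decays only like $1/|\tau|$.

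On the dynamical side, $L^2$ rates for underdamped dynamics are derived from functional inequalities in \cite{CLW,BDL}. Entropy decay is proved in \cite{Lu} for convex potentials, in \cite{LL1} when a Talagrand inequality dominates the negative curvature, and in \cite{LL2} under a multiscale smallness condition. We are not aware of a published temperature-independent rate for the Matsubara mode PIMD with a general non-convex potential.

Our proof treats both the Fourier cutoff and the interaction as errors in the Hessian that are small in operator norm. Theorem~\ref{thm:chain} shows that a non-convex chain tolerates such errors, whatever the dimension of its spins. Operator norm conditions are known for high temperature spin systems \cite{BB1,AJKPV}, where the reference measure is a product. The proof of Theorem~\ref{thm:chain} combines four known ideas: the Hairer--Mattingly form of Harris' theorem \cite{HM}, the use of conditional spectral gaps in the Bochner formula by Helffer and Ledoux \cite{He,Le}, Knabe's finite size criterion \cite{Kn}, and stochastic localization \cite{CE,BB2}. The passage to the underdamped dynamics follows \cite{Vi,Her,Mo,YZ}.

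Section~\ref{sec:form} defines the dynamics. Section~\ref{sec:main} proves the ergodicity results. Section~\ref{sec:app} applies them to thermal averages and shows that $N$ must grow with $\beta$. The appendices contain two elementary lemmas and the proof of Theorem~\ref{thm:chain}.

\section{Formulation of the Matsubara mode PIMD}\label{sec:form}
\subsection{Boltzmann distribution of the loops}
Consider $n$ distinguishable particles in $\R^d$ with Hamiltonian $\hat p^2/2+V(\hat q)$, where $q=(q^1,\dots,q^n)$,
\begin{equation}\label{V}
V(q)=\frac a2|q|^2+V^a(q),\qquad V^a(q)=\sum_{i=1}^nV_i^a(q^i)+V_{\rm int}(q),\qquad a>0 .
\end{equation}
The setting of \cite{YZ} is $n=1$, $V_{\rm int}=0$. Loops are functions on $\R/\beta\mathbb Z$. Put $\beta_N=\beta/N$, $\beta_D=\beta/D$ and
\[
\int g\,\d_D\tau=\beta_D\sum_{j=0}^{D-1}g(j\beta_D),\qquad \|x\|_D^2=\int|x|^2\,\d_D\tau .
\]
We allow $D=\infty$, which means $\d_D\tau=\d\tau$ and $\beta_D=0$.

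The Matsubara frequencies are $\omega_k=2\pi\lceil k/2\rceil/\beta$. The modes are $c_0=\beta^{-1/2}$, $c_k=\sqrt{2/\beta}\sin\omega_k\tau$ for odd $k$, and $c_k=\sqrt{2/\beta}\cos\omega_k\tau$ for even $k>0$. Let $\mathcal X$ be the space of $\R^d$-valued loops spanned by $c_0,\dots,c_{N-1}$. For a configuration $x=\sum_{k<N}\xi_kc_k\in\mathcal X^n$, with $\xi_k\in\R^{nd}$, set
\begin{equation}\label{norm}
\|x\|^2=\int|x'|^2\,\d\tau+a\int|x|^2\,\d\tau=\sum_{k<N}(\omega_k^2+a)|\xi_k|^2 .
\end{equation}
The distribution to be sampled is
\begin{equation}\label{pi}
\pi_{N,D}\propto e^{-\mathcal E(x)},\qquad \mathcal E(x)=\frac12\|x\|^2+\mathcal V(x),\qquad \mathcal V(x)=\int V^a(x(\tau))\,\d_D\tau .
\end{equation}
We write $\|\nabla f\|^2=\sum_k|\nabla_{\xi_k}f|^2/(\omega_k^2+a)$ for the norm dual to \eqref{norm}. By Lemma~\ref{lem:sampling}, every $x\in\mathcal X^n$ satisfies
\begin{equation}\label{sigma}
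\|x\|_D^2\le\sigma_{N,D}\|x\|^2,\qquad
\sigma_{N,D}=\begin{cases}1/a,&N\le D,\\ 1/a+\beta_D^2/6,&N>D,\end{cases}
\end{equation}
and $\|x\|_D^2\le\sum_k|\xi_k|^2$ if $N\le D$.

\subsection{Relation to the standard PIMD}
The standard PIMD fits the same notation after three changes. We take $D=N$ and let $\mathcal X$ be the continuous loops that are affine between grid points. We replace $a\int|x|^2\d\tau$ in \eqref{norm} by $a\|x\|_D^2$. We take for $c_k$ the real normal modes of the ring polymer, orthonormal for $\d_D\tau$, with $\omega_k=(2/\beta_N)\sin(\pi\lceil k/2\rceil/N)$. The last expression in \eqref{norm} and the bounds after it remain valid, and \eqref{pi} is the ring polymer distribution. Everything below applies to both methods, for even and odd $N$.

\subsection{Sampling dynamics}
Let $B_k$ be independent Brownian motions in $\R^{nd}$. The overdamped PIMD is
\begin{equation}\label{over}
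\dot\xi_k=-\frac{\nabla_{\xi_k}\mathcal E}{\omega_k^2+a}+\sqrt{\frac2{\omega_k^2+a}}\,\dot B_k .
\end{equation}
The underdamped PIMD with masses $m_k>0$ and damping rates $\gamma_k>0$ is
\begin{equation}\label{under}
\dot\xi_k=\eta_k,\qquad
\dot\eta_k=-\frac{\nabla_{\xi_k}\mathcal E}{m_k}-\gamma_k\eta_k+\sqrt{\frac{2\gamma_k}{m_k}}\,\dot B_k .
\end{equation}
Its invariant distribution is $\mu\propto\exp(-\mathcal E-\frac12\sum_km_k|\eta_k|^2)$. Put $\Omega_k=\sqrt{(\omega_k^2+a)/m_k}$. For $b\ge1$ we call the thermostat \emph{$b$-admissible} if
\begin{equation}\label{adm}
\|x\|_D^2\le b\sum_km_k|\xi_k|^2\ \text{ on }\mathcal X^n,\qquad \Omega_k\ge\frac1b,\qquad \frac1b\le\gamma_k\le b\,\Omega_k .
\end{equation}

\begin{remark}
The preconditioned thermostat $m_k=\omega_k^2+a$, $\gamma_k=\gamma$ of \cite{LLZ,YZ} is admissible for all $N,D$, with $b=\max(\gamma,1/\gamma,\sigma_{N,D})$. If $N\le D$, unit masses are admissible with $\gamma_k=\gamma$. They are also admissible with $\gamma_k=\gamma+2\omega_k$, a variant of the thermostat of \cite{CPMM}. In these two cases $b$ depends only on $a$ and $\gamma$.
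\end{remark}

\section{Uniform-in-$\beta$ ergodicity of the PIMD}\label{sec:main}
We list the assumptions and results in Section~3.1. We then treat the overdamped and underdamped dynamics in Sections~3.2 and~3.3, and arbitrary $N,D$ at fixed temperature in Section~3.4.

\subsection{Assumptions and ergodicity results}
\begin{assumption}
The potentials in \eqref{V} are $C^2$. There are $G,M\ge0$ and $\varepsilon\in[0,1]$ such that, for all $i$ and at all points,
\begin{enumerate}
\item[(A1)] $(\nabla V_i^a(q)-\nabla V_i^a(q'))\cdot(q-q')\ge-G|q-q'|$;
\item[(A2)] $\|\nabla^2V_i^a\|\le M$;
\item[(A3)] $\|\nabla^2V_{\rm int}\|\le\varepsilon$.
\end{enumerate}
Matrix norms are operator norms.
\end{assumption}
Condition (A1) holds when $V_i^a$ is a convex function plus a $G/2$-Lipschitz function. By Lemma~\ref{lem:old}, conditions (i)(ii) imply (A1)(A2) with $G=4\sqrt{M_1M_2}$ and $M=M_2$. Condition (A3) allows weak pair forces on a lattice, weak mean field forces, and $\frac\varepsilon2\sum_{i,j}J_{ij}\,q^i\cdot q^j$ for any symmetric matrix $(J_{ij})$ of norm at most one.

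For a probability measure $\nu$ let $\Ent_\nu(f)=\int f\log f\,\d\nu-\int f\,\d\nu\,\log\int f\,\d\nu$. For the preconditioned thermostat we also use
\begin{equation}\label{W}
W(f)=(R^2+1)\Ent_\mu(f)+\sum_k\frac1{\omega_k^2+a}\int\frac{|\nabla_{\eta_k}f-\nabla_{\xi_k}f|^2+|\nabla_{\eta_k}f|^2}f\,\d\mu,
\end{equation}
where $R=\sigma_{N,D}(M+\varepsilon)$. In the setting of \cite{YZ} we have $R=M_2/a$, and $W$ is exactly the quantity used there. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
result & dynamics & quantity & rate independent of\\
\midrule
\cite{YZ} & \eqref{under}, preconditioned, $\gamma=1$ & $W$ & $N,D$ with $N\le D$\\
Theorem~\ref{thm:over} & \eqref{over} & $\Ent$ & $\beta,n,d,N,D$ under \eqref{res}\\
Theorem~\ref{thm:under}(a) & \eqref{under}, admissible & $\Ent$ & $\beta,n,d,N,D$ under \eqref{res}\\
Theorem~\ref{thm:under}(b) & \eqref{under}, preconditioned, $\gamma=1$ & $W$ & $\beta,n,d,N,D$ under \eqref{res}\\
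Theorem~\ref{thm:conj} & as in Theorem~\ref{thm:under} & $\Ent$, $W$ & all $N,D$\\
\bottomrule
\end{tabular}
\caption{Ergodicity results for the Matsubara mode PIMD and the standard PIMD.}\label{tab}
\end{table}

\begin{remark}
In the proofs, potentials are smooth with bounded derivatives of all orders $\ge2$. Mollification preserves the assumptions and changes $V$ and $\nabla V$ by uniformly small amounts, so the $C^2$ case follows by a limit. Test functions $f$ are smooth, bounded below by a positive constant, and bounded together with all their derivatives. The semigroups preserve this class, and all measures have Gaussian tails, which justifies the differentiations below. By approximation and lower semicontinuity, the inequalities extend to every $f\ge0$ for which the right side is finite.
\end{remark}

\subsection{Uniform ergodicity of the overdamped PIMD}
\begin{theorem}\label{thm:over}
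Let $\ell\ge1$. There are $\rho,\varepsilon_*,h_*\in(0,1]$, depending only on $a,G,M,\ell$, with the following property. Assume (A1)--(A3) with $\varepsilon\le\varepsilon_*$, and
\begin{equation}\label{res}
\beta/D\le\ell;\qquad\text{in the Matsubara case also }\ \beta/N\le h_*\ \text{ or }\ \beta\le8\ell .
\end{equation}
Then
\begin{equation}\label{LSI}
\rho\,\Ent_{\pi_{N,D}}(f)\le\frac12\int\frac{\|\nabla f\|^2}f\,\d\pi_{N,D},
\end{equation}
and the semigroup of \eqref{over} satisfies $\Ent_{\pi_{N,D}}(P_tf)\le e^{-2\rho t}\Ent_{\pi_{N,D}}(f)$ for all $t\ge0$.
\end{theorem}

We deduce this from a result on chains. Let $E=\bigoplus_{i\le n,\,j\le J}E_{ij}$ be an orthogonal sum of finite-dimensional Euclidean spaces. The pairs $(i,j)$ are called sites, and the sites $(i,j)$ and $(i,j+1)$ are neighbors. Thus there are $n$ chains of length $J$. For $w\in E$ let $\#w$ be the number of sites at which $w$ is nonzero. Given $\Lambda,K\ge1$ and $\delta\ge0$, let $\mathcal U(\Lambda,K,\delta)$ be the class of smooth functions $U$ on such spaces, with bounded derivatives of all orders $\ge2$, that satisfy the following for all $z,w$.
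\begin{enumerate}
\item[(H1)] $\nabla^2U(z)\succeq-\Lambda I$, and $\nabla^2U(z)=\mathsf T(z)+\mathsf R(z)$ with $\mathsf T,\mathsf R$ symmetric and $\|\mathsf R(z)\|\le\delta$. The block of $\mathsf T(z)$ between two distinct sites has norm at most $\Lambda$ if they are neighbors, and vanishes otherwise.
\item[(H2)] $\langle\nabla U(z+w)-\nabla U(z),w\rangle\ge|w|^2-K\,\#w$.
\end{enumerate}
The blocks of $\mathsf T(z)$ may depend on all coordinates of $z$, and $\mathsf T$ need not be a Hessian. The Fourier cutoff requires this freedom.

\begin{theorem}\label{thm:chain}
There are $\delta_0,\rho_0\in(0,1]$, depending only on $\Lambda$ and $K$, such that for every $U\in\mathcal U(\Lambda,K,\delta_0)$ the probability measure $\nu\propto e^{-U}$ satisfies
\[
\rho_0\Ent_\nu(f)\le\frac12\int\frac{|\nabla f|^2}f\,\d\nu .
\]
\end{theorem}
Theorem~\ref{thm:chain} is proved in Appendix~\ref{app:chain}.

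\begin{proof}[Proof of Theorem~\ref{thm:over}]
We enlarge $\mathcal X$ to a space with a local basis, extend the energy to that space, and verify (H1) and (H2). Put $\sigma=1/a+\ell^2/6$ and $\vartheta^2=h_*(h_*+\ell)$.

\medskip\noindent\textbf{1. Local coordinates for the loops}\\
We construct a finite-dimensional space of loops $\mathcal Y=E_1\oplus\dots\oplus E_J\supset\mathcal X$, with a Euclidean norm $|\cdot|_{\mathcal Y}$ for which the sum is orthogonal. Let $\|\cdot\|$ be given on $\mathcal Y$ by its integral formula, and let $\Pi:\mathcal Y\to\mathcal X$ be the $\|\cdot\|$-orthogonal projection. The construction will have two properties.
\begin{enumerate}
\item[(P1)] $4|w|_{\mathcal Y}^2\le\|w\|^2\le C_*|w|_{\mathcal Y}^2$, $\ \|w\|_D^2\le\sigma\|w\|^2$ and $\|w-\Pi w\|_D\le\vartheta\|w\|$, where $C_*=C_*(a,\ell)\ge4$.
\item[(P2)] Loops in $E_j$ vanish outside a union of intervals $S_j$ of $\d_D\tau$-measure at most $16\ell$, and $S_j\cap S_k=\emptyset$ for $|j-k|\ge2$.
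\end{enumerate}
If $\beta\le8\ell$, take $J=1$, $\mathcal Y=\mathcal X$ and $|w|_{\mathcal Y}=\|w\|/2$.

If $\beta>8\ell$, let $2J\ge4$ be the largest even integer not exceeding $\beta/(2\ell)$, so that $\beta/(2J)\in[2\ell,3\ell]$. For $j\in\mathbb Z/2J\mathbb Z$ let $\tau_j$ be $j\beta/(2J)$, rounded down to the quadrature grid if $D<\infty$. The cells $I_j=[\tau_j,\tau_{j+1})$ have length $|I_j|\in[\ell,4\ell]$, and this is also their $\d_D\tau$-measure.

Let $\mathcal Y$ consist of the continuous loops that coincide on each cell with an affine function plus an element of $\mathcal X$, both of which may depend on the cell. For the standard PIMD, $\mathcal Y=\mathcal X$ and $\Pi=I$. For the Matsubara mode PIMD, $\Pi$ is the Fourier cutoff. The last two bounds of (P1) are immediate in the first case and follow from Lemma~\ref{lem:sampling} in the second.

Let $w_j^\circ$ be $w$ on $I_j$ minus its affine interpolant. The pairs $(w(\tau_j),w_j^\circ)$ are independent linear coordinates on $\mathcal Y$. Set
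\[
|w|_{\mathcal Y}^2=c\sum_j\Big(|w(\tau_j)|^2+\int_{I_j}|(w_j^\circ)'|^2\d\tau\Big).
\]
For $\tau\in I_j$ we have
\[
\int_{I_j}|w'|^2=\frac{|w(\tau_{j+1})-w(\tau_j)|^2}{|I_j|}+\int_{I_j}|(w_j^\circ)'|^2,\qquad
|w(\tau)-w(\tau_j)|^2\le4\ell\int_{I_j}|w'|^2 .
\]
Integrate the second relation over $I_j$, against $\d\tau$ or $\d_D\tau$, and sum both relations over $j$. This gives the first bound of (P1) for suitable $c$ and $C_*$ depending only on $a,\ell$.

Let $F_j$ be the subspace on which only the $j$th pair of coordinates is nonzero. Its loops vanish outside $I_{j-1}\cup I_j$. We fold the circle into a chain by putting, for $1\le j\le J$,
\[
E_j=F_{j-1}\oplus F_{2J-j},\qquad S_j=I_{j-2}\cup I_{j-1}\cup I_{2J-j-1}\cup I_{2J-j}.
\]
Then (P2) holds.

\medskip\noindent\textbf{2. Verification of (H1)}\\
On $E=\mathcal Y^n$, with $E_{ij}$ the copy of $E_j$ for particle $i$, define
\[
U(x)=\frac12\|x\|^2+\int V^a(\Pi x)\,\d_D\tau .
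\]
Since $U(x)=\mathcal E(\Pi x)+\frac12\|x-\Pi x\|^2$, the image of $\nu\propto e^{-U}$ under $\Pi$ is $\pi_{N,D}$. Define $\mathsf T(x)$ by
\[
\langle w,\mathsf T(x)w\rangle=\|w\|^2+\sum_i\int w^i\cdot\nabla^2V_i^a(\Pi x^i)\,w^i\,\d_D\tau .
\]
By (P2), $\mathsf T$ couples only equal or neighboring sites. By (P1), $\|\mathsf T\|\le\Lambda$ and $\nabla^2U\succeq-\Lambda I$ with $\Lambda=C_*(1+(M+1)\sigma)$. The remainder $\mathsf R=\nabla^2U-\mathsf T$ satisfies
\[
|\langle w,\mathsf Rw\rangle|\le M\|w-\Pi w\|_D\big(\|w\|_D+\|\Pi w\|_D\big)+\varepsilon\|\Pi w\|_D^2
\le C_*\big(2M\vartheta\sqrt\sigma+\varepsilon\sigma\big)|w|_{\mathcal Y}^2 .
\]

\medskip\noindent\textbf{3. Verification of (H2)}\\
Given $w$, let $S^i$ be the union of those $S_j$ for which $w_{ij}\ne0$. The measures of the sets $S^i$ sum to at most $16\ell\,\#w$. We use (A1) on $S^i$. Outside $S^i$ we have $\Pi w^i=\Pi w^i-w^i$, and there we use (A2). This gives
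\begin{align*}
\langle\nabla U(x+w)-\nabla U(x),w\rangle
&\ge\|w\|^2-G\sum_i\int_{S^i}|\Pi w^i|\,\d_D\tau-M\|w-\Pi w\|_D^2-\varepsilon\|\Pi w\|_D^2\\
&\ge(1-M\vartheta^2-\varepsilon\sigma)\|w\|^2-G\sqrt{16\ell\sigma\,\#w}\,\|w\| .
\end{align*}
If $M\vartheta^2+\varepsilon\sigma\le\frac12$, the right side is at least $\frac14\|w\|^2-16\ell\sigma G^2\,\#w$. So (H2) holds with $K=1+16\ell\sigma G^2$.

\medskip\noindent\textbf{4. The log-Sobolev inequality}\\
Neither $\Lambda$ nor $K$ depends on $h_*$ or $\varepsilon_*$. Choose these two numbers so small that
\[
M\vartheta^2+\varepsilon_*\sigma\le\tfrac12,\qquad C_*(2M\vartheta\sqrt\sigma+\varepsilon_*\sigma)\le\delta_0(\Lambda,K).
\]
Apply Theorem~\ref{thm:chain} to $f\circ\Pi$. By (P1), $|\nabla(f\circ\Pi)|_{\mathcal Y}^2\le C_*\|\nabla f\|^2\circ\Pi$, so \eqref{LSI} holds with $\rho=\rho_0/C_*$. Along \eqref{over} the entropy has derivative $-\int\|\nabla P_tf\|^2/P_tf\,\d\pi_{N,D}$, and the decay follows.
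\end{proof}

\subsection{Uniform ergodicity of the underdamped PIMD}
The following is the main theorem. Under \eqref{res} we have $R\le(1/a+\ell^2/6)(M+1)$, so both of its rates are bounded below independently of $\beta,n,d,N,D$.

\begin{theorem}\label{thm:under}
Under the assumptions of Theorem~\ref{thm:over}, let $(P_t)_{t\ge0}$ be the semigroup of \eqref{under}.
\begin{enumerate}
\item[(a)] For every $b$-admissible thermostat and all $t\ge0$,
\begin{equation}\label{decay}
\Ent_\mu(P_tf)\le e^{-2\lambda(t-1)}\Ent_\mu(f),
\end{equation}
with $\lambda=\rho/(40\,b^5(M+15)^2)$.
\item[(b)] For $m_k=\omega_k^2+a$, $\gamma_k=1$ and all $t\ge0$,
\[
W(P_tf)\le\exp\Big(-\frac{2\rho\,t}{3R^2+5}\Big)W(f).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We add a twisted Fisher information to the entropy. In (a) its weights depend on time, as in \cite{Her,Vi}, and on the mode, so that the large frequencies cancel.

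\medskip\noindent\textbf{1. A differential inequality}\\
Use the variables $u_k=\sqrt{m_k}\,\xi_k$ and $v_k=\sqrt{m_k}\,\eta_k$. Let $\Omega,\gamma$ be the diagonal matrices with entries $\Omega_k,\gamma_k$, and let $\Sigma=\nabla_u^2\mathcal V$. The generator is
\[
\mathcal L=v\cdot\nabla_u-(\Omega^2u+\nabla_u\mathcal V+\gamma v)\cdot\nabla_v+\nabla_v\cdot\gamma\nabla_v .
\]
For $f_t=P_tf$, $X=\nabla_uf_t$ and $Y=\nabla_vf_t$ we have
\[
(\partial_t-\mathcal L)X=-(\Omega^2+\Sigma)Y,\qquad(\partial_t-\mathcal L)Y=X-\gamma Y .
\]
Let $Q_t(X,Y)$ be a nonnegative quadratic form whose coefficients depend only on $t$, and put
\[
\mathcal DQ=\partial_tQ-\nabla_XQ\cdot(\Omega^2+\Sigma)Y+\nabla_YQ\cdot(X-\gamma Y).
\]
The map $(f,X,Y)\mapsto Q(X,Y)/f$ is convex, so the chain rule gives $(\partial_t-\mathcal L)(Q/f_t)\le\mathcal DQ/f_t$. Integrating against $\mu$, and recalling the usual entropy identity, we obtain
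\begin{equation}\label{diff}
\frac{\d}{\d t}\int\frac Q{f_t}\,\d\mu\le\int\frac{\mathcal DQ}{f_t}\,\d\mu,\qquad
\frac{\d}{\d t}\Ent_\mu(f_t)=-\int\frac{Y\cdot\gamma Y}{f_t}\,\d\mu .
\end{equation}
Under $\mu$ the variable $v$ is a standard Gaussian independent of $u$. Since $\rho\le1$, tensorization of \eqref{LSI} gives
\begin{equation}\label{LSImu}
\rho\Ent_\mu(f_t)\le\frac12\int\frac{|\Omega^{-1}X|^2+|Y|^2}{f_t}\,\d\mu .
\end{equation}

\medskip\noindent\textbf{2. Decay of the relative entropy}\\
By \eqref{adm}, $\|\Sigma\|\le R':=b(M+1)$. Let $s=\min(t,1)$ and $\Theta=s^2(16+s^2\Omega^2)^{-1}$. For $t>0$, $t\neq1$,
\[
\Theta^{1/2}\preceq\frac s4I,\qquad\Theta^{1/2}\preceq\Omega^{-1},\qquad I-\Theta\Omega^2=\frac{16}{s^2}\Theta,\qquad0\preceq\dot\Theta\preceq\frac2s\Theta .
\]
Write $\mathsf x=|\Theta^{1/2}X|$ and $\mathsf y=|Y|$, and take
\[
Q=s(\mathsf x^2+\mathsf y^2)-4X\cdot\Theta Y .
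\]
Since $4|X\cdot\Theta Y|\le s\,\mathsf{xy}$, we have $0\le Q\le\frac32(\mathsf x^2+\mathsf y^2)$. Moreover $\partial_tQ\le3\mathsf x^2+\mathsf y^2+2\mathsf{xy}$, and
\begin{align*}
\mathcal DQ-\partial_tQ
&=-4\mathsf x^2+\frac{32}sX\cdot\Theta Y-2sX\cdot\Theta\Sigma Y+4X\cdot\Theta\gamma Y+4Y\cdot\Theta(\Omega^2+\Sigma)Y-2sY\cdot\gamma Y\\
&\le-4\mathsf x^2+\Big(8+\frac{R'}2+4b\Big)\mathsf{xy}+\Big(4+\frac{R'}4\Big)\mathsf y^2 .
\end{align*}
With $c_b=14b+R'=b(M+15)$ it follows that
\[
\mathcal DQ\le-\mathsf x^2+c_b\,\mathsf{xy}+\Big(5+\frac{R'}4\Big)\mathsf y^2\le-\frac12(\mathsf x^2+\mathsf y^2)+c_b^2\,\mathsf y^2 .
\]
Let $\mathcal G(t)=bc_b^2\Ent_\mu(f_t)+\int Q/f_t\,\d\mu$ and $\mathcal I(t)=\int(\mathsf x^2+\mathsf y^2)/f_t\,\d\mu$. By \eqref{diff} and $\gamma_k\ge1/b$, we have $\mathcal G'\le-\mathcal I/2$. In particular $\mathcal G(1)\le\mathcal G(0)=bc_b^2\Ent_\mu(f)$.

For $t\ge1$ we have $\Omega^{-2}=(16\Omega^{-2}+I)\Theta\preceq17b^2\Theta$, so \eqref{LSImu} gives
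\[
\mathcal G\le\Big(\frac{17b^3c_b^2}{2\rho}+\frac32\Big)\mathcal I\le\frac{10b^3c_b^2}\rho\,\mathcal I .
\]
Hence $\mathcal G'\le-2\lambda\mathcal G$ for $t>1$, which proves \eqref{decay} for $t\ge1$. For $t<1$ it holds because the entropy does not increase.

\medskip\noindent\textbf{3. Decay of $W$}\\
This step is the computation of \cite{Mo,YZ}. Here $\Omega=\gamma=I$, and $\|\Sigma\|\le R$ by \eqref{sigma}. For $Q=|Y-X|^2+|Y|^2$,
\[
\mathcal DQ=-2|Y-X|^2+2(Y-X)\cdot\Sigma Y\le-Q+(R^2+1)|Y|^2 .
\]
So $\frac{\d}{\d t}W(f_t)\le-\int Q/f_t\,\d\mu$ by \eqref{diff}. Since $|X|^2+|Y|^2\le3Q$, \eqref{LSImu} gives $W(f_t)\le\frac{3R^2+5}{2\rho}\int Q/f_t\,\d\mu$. This proves (b).
\end{proof}

\subsection{Extension to arbitrary $N$ and $D$}
At fixed temperature no relation between $N$ and $D$ is needed. The next theorem contains \eqref{old} and proves the conjecture in \cite[Section~3.1]{YZ}.

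\begin{theorem}\label{thm:conj}
Let $n=1$ and $V_{\rm int}=0$, and assume (i)(ii). For all $\beta,N,D$, the conclusions of Theorem~\ref{thm:under} hold with $M=M_2$, $\varepsilon=0$ and $\rho=e^{-2\beta M_1}$. In particular, for the thermostat in (b), $W(P_tf)\le e^{-2\lambda't}W(f)$ with
\[
\lambda'=\frac{e^{-2\beta M_1}}{3\sigma_{N,D}^2M_2^2+5}\ge\frac{e^{-2\beta M_1}}{3(1/a+\beta^2/6)^2M_2^2+5}.
\]
\end{theorem}
\begin{proof}
By (i), $\mathcal E$ is a function that is $1$-strongly convex for $\|\cdot\|$, plus a function of oscillation at most $2\beta M_1$. As in \cite{YZ}, the Bakry--\'Emery criterion and the Holley--Stroock principle \cite[Chapter~5]{BGL} give \eqref{LSI}, with $\rho=e^{-2\beta M_1}$. The proof of Theorem~\ref{thm:under} uses only \eqref{LSI}, the Hessian bound, \eqref{sigma} and \eqref{adm}, so it applies unchanged.
\end{proof}

\section{Application to quantum thermal averages}\label{sec:app}
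Applying \eqref{decay} to $1+\epsilon g$ and letting $\epsilon\to0$ gives, by density,
\begin{equation}\label{L2}
\Var_\mu(P_tg)\le e^{-2\lambda(t-1)}\Var_\mu(g),\qquad g\in L^2(\mu).
\end{equation}
The adjoint of $P_t$ is conjugate to $P_t$ by the reflection $\eta\mapsto-\eta$. So \eqref{decay} also holds for the density of the law of the process with respect to $\mu$. We write $\KL$ for the relative entropy of measures and $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

\subsection{Equilibration time and the time average estimator}
The equilibration time grows at most logarithmically in $\beta$ and $n$ when the forces at the origin are bounded per particle.
\begin{corollary}
In the setting of Theorem~\ref{thm:under}(a) there is $C=C(a,G,M,\ell,b)$ such that the following hold.
\begin{enumerate}
\item[(a)] Start \eqref{under} from the Gaussian $\mu^0\propto\exp(-\frac12\|x\|^2-\frac12\sum_km_k|\eta_k|^2)$. Its law $\mu^t$ at time $t$ satisfies
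\[
\TV(\mu^t,\mu)^2\le C(1+\beta)\big(nd+|\nabla V(0)|^2\big)e^{-2\lambda t}.
\]
\item[(b)] Let $O:\R^{nd}\to\R$ be $1$-Lipschitz and $\mathcal O(x)=\beta^{-1}\int O(x)\,\d_D\tau$. For the stationary process,
\[
\Var\Big(\frac1T\int_0^T\mathcal O(x_t)\,\d t\Big)\le\frac C{\beta T}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{LSI} and \eqref{sigma},
\[
\KL(\mu^0|\mu)\le\frac1{2\rho}\E_{\mu^0}\|\nabla\mathcal V\|^2\le\frac{\sigma_{N,D}}\rho\Big(\beta|\nabla V(0)|^2+(M+1)^2\,\E_{\mu^0}\|x\|_D^2\Big).
\]
Both methods have $\|c_k\|_D^2\le2$ and $\omega_k\ge2k/\beta$. Hence $\E_{\mu^0}\|x\|_D^2\le2nd\sum_k(\omega_k^2+a)^{-1}\le2nd(1/a+\beta/\sqrt a)$. Now (a) follows from \eqref{decay} and Pinsker's inequality.

For (b), $\|\nabla\mathcal O\|^2\le\sigma_{N,D}/\beta$. The Poincar\'e inequality implied by \eqref{LSI} gives $\Var_\mu\mathcal O\le\sigma_{N,D}/(\rho\beta)$. It remains to integrate the autocovariance using \eqref{L2}.
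\end{proof}

\subsection{The number of modes must grow with $\beta$}
The next result applies, for example, to $V(q)=q^2/2+2\cos q$ with $a=1$. It shows that the scaling $N\gtrsim\beta$ in \eqref{res} cannot be improved.
\begin{proposition}
Let $n=d=1$ and $V_{\rm int}=0$, and assume (A1)(A2). Suppose that $V$ is even and $\Delta:=V(0)-V(q_*)>0$ for some $q_*$. If \eqref{decay} holds for a $b$-admissible thermostat and some $\lambda>0$, then
\[
1+\frac1\lambda\ge\frac12\sqrt{\frac{\Delta}{bM}\cdot\frac\beta N}.
\]
\end{proposition}
\begin{proof}
Translation by the constant loop $q_*$ preserves Lebesgue measure on $\mathcal X$, so $\E_\mu e^{\mathcal E(x)-\mathcal E(x+q_*)}=1$. By symmetry $\E_\mu x=0$. Jensen's inequality, and Taylor's formula for $V^a$ at $q_*$ and at $0$, give
\[
0\le\E_\mu[\mathcal E(x+q_*)-\mathcal E(x)]\le-\beta\Delta+M\,\E_\mu\|x\|_D^2 .
\]
By \eqref{adm}, one of the $N$ centered variables $u_k=\sqrt{m_k}\,\xi_k$ has $\|u_k\|_{L^2(\mu)}^2\ge\beta\Delta/(bMN)$. Since $\mathcal Lu_k=v_k$ has norm one, $\|P_tu_k-u_k\|_{L^2(\mu)}\le t$. With $t=1+1/\lambda$, \eqref{L2} yields $(1-e^{-1})\|u_k\|_{L^2(\mu)}\le1+1/\lambda$.
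\end{proof}

\section{Conclusion}
When the resolution is proportional to $\beta$, the Matsubara mode PIMD and the standard PIMD converge in relative entropy at a rate that does not deteriorate at low temperature or for many weakly interacting particles. The constants $\rho,\varepsilon_*,h_*$ are computable, but our bounds on their inverses are triple exponentials in the parameters, and they are not meant for numerical use. We have kept the bounded Hessian assumption of \cite{YZ} and have not treated time discretization. For Matsubara modes, we do not know whether uniformity in $\beta$ persists when $\beta/N$ is bounded but larger than $h_*$.

\appendix
\section{Additional proofs for Sections~\ref{sec:form} and~\ref{sec:main}}
\begin{lemma}\label{lem:sampling}
Let $x$ be an $H^1$ loop, let $\|x\|^2=\int(|x'|^2+a|x|^2)\,\d\tau$, and let $\Pi$ be the projection onto the first $N$ Matsubara modes. Then
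\[
\|x\|_D^2\le\Big(\frac1a+\frac{\beta_D^2}6\Big)\|x\|^2,\qquad\|x-\Pi x\|_D^2\le\beta_N(\beta_N+\beta_D)\|x\|^2 .
\]
If $N\le D$, then also $\|\Pi x\|_D^2\le\int|\Pi x|^2\d\tau$.
\end{lemma}
\begin{proof}
Write $x=\beta^{-1/2}\sum_\omega\hat x_\omega e^{\mathrm i\omega\tau}$, with $\omega\in(2\pi/\beta)\mathbb Z$. Group the frequencies into classes $\mathcal C$ modulo $2\pi/\beta_D$; these are singletons if $D=\infty$. The discrete Parseval identity and the Cauchy--Schwarz inequality give
\[
\|x\|_D^2=\sum_{\mathcal C}\Big|\sum_{\omega\in\mathcal C}\hat x_\omega\Big|^2\le\|x\|^2\,\sup_{\mathcal C}\sum_{\omega\in\mathcal C,\ \hat x_\omega\ne0}\frac1{\omega^2+a}.
\]
List a class by increasing modulus, starting from index $0$. Its $j$th element has modulus at least $j\pi/\beta_D$, and the first bound follows.

In $x-\Pi x$ only frequencies $|\omega|\ge\pi/\beta_N$ occur. By comparison with an integral, those of one sign in a class contribute at most $\beta_N^2/\pi^2+\beta_N\beta_D/(2\pi^2)$. Together with $\|x-\Pi x\|\le\|x\|$ this gives the second bound.

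If $N\le D$, the frequencies of $\Pi x$ lie in distinct classes, unless $N=D$ is even. In that case $c_{N-1}$ vanishes on the grid, and the other frequencies lie in distinct classes.
\end{proof}

\begin{lemma}\label{lem:old}
Conditions (i)(ii) imply (A1) with $G=4\sqrt{M_1M_2}$.
\end{lemma}
\begin{proof}
If $M_1M_2=0$, then $V^a$ is convex. Otherwise let $r=|q-q'|>0$, $g(t)=V^a(q'+t(q-q')/r)$ and $s=2\sqrt{M_1/M_2}$. We must show that $g'(r)-g'(0)\ge-G$. For $r\le s$ this follows from $g''\ge-M_2$. For $r>s$, Taylor's formula gives
\[
g'(r)-g'(0)\ge\frac{[g(r)-g(r-s)]-[g(s)-g(0)]}s-M_2s\ge-\frac{4M_1}s-M_2s=-G,
\]
because the convex part of $g$ contributes a nonnegative amount to the numerator.
\end{proof}

\section{Log-Sobolev inequality for perturbed chains}\label{app:chain}
We prove Theorem~\ref{thm:chain}. We first study one chain with at most $L$ sites, allowing $\delta$ to be very small in terms of $L$, and obtain a spectral gap that does not depend on $L$. One large but fixed $L$ then suffices for the whole system.

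Fix $\Lambda,K$ and abbreviate $\mathcal U(\delta)=\mathcal U(\Lambda,K,\delta)$. Constants $C,C_0,C_1$ depend only on $\Lambda,K$. The class $\mathcal U(\delta)$ is preserved by two operations:
\begin{itemize}
\item adding $\frac t2|z|^2-\langle g,z\rangle$, with $t\ge0$ and $g\in E$;
\item freezing all variables outside an interval of one chain.
\end{itemize}
By (H2), each measure $\nu\propto e^{-U}$ has Gaussian tails. Put
\[
\alpha=\frac1{8\Lambda},\qquad C_0=6\sqrt{\Lambda K},\qquad\delta_L=\frac{e^{-L}}{16K}.
\]
On a single chain we write $z=(z_j)_j$ and $|w|_p^2=\sum_je^{-\alpha|j-p|}|w_j|^2$, with inner product $\langle\cdot,\cdot\rangle_p$.

\begin{lemma}\label{lem:couple}
Let $U\in\mathcal U(\delta_L)$ on a single chain with at most $L$ sites, and let $\nu\propto e^{-U}$.
\begin{enumerate}
\item[(a)] Let $\psi$ be smooth with bounded derivatives of all orders $\ge1$. There is a coupling $(Z,Z')$ of $\nu$ and $\nu'\propto e^{-\psi}\nu$ such that almost surely, for every site $p$,
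\[
|Z_p-Z_p'|\le C_0+2\sup|\nabla\psi|_p,\qquad|Z-Z'|\le\sqrt{KL}+\sup|\nabla\psi| .
\]
\item[(b)] If $|\psi(z)-\psi(z')|\le a_1|z_p-z_p'|+a_2|z-z'|$ for some site $p$ and all $z,z'$, then
\[
\Var_\nu(\psi)^{1/2}\le4\big(a_1C_0+a_2\sqrt{KL}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a set $B$ of sites let $w_B$ be the restriction of $w$ to $B$. Move from $z$ to $z+w-w_B$ and then to $z+w$. Using (H1) on the first segment and (H2) on the second,
\[
\langle\nabla U(z+w)-\nabla U(z),w_B\rangle\ge|w_B|^2-K|B|-\Lambda\sum_j|\mathbf 1_B(j)-\mathbf 1_B(j+1)|\,|w_j||w_{j+1}|-\delta_L|w|^2 .
\]
Let $\varpi_j=e^{-\alpha|j-p|}$, take $B=\{j:\varpi_j>s\}$, and integrate over $s\in(0,1)$. We have
\[
\sum_j\varpi_j\le17\Lambda,\qquad|\varpi_j-\varpi_{j+1}|\le2\alpha\sqrt{\varpi_j\varpi_{j+1}},\qquad\delta_L|w|^2\le\tfrac14|w|_p^2 .
\]
Therefore
\begin{equation}\label{weighted}
\langle\nabla U(z+w)-\nabla U(z),w\rangle_p\ge\tfrac12|w|_p^2-17\Lambda K .
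\end{equation}
Run the overdamped Langevin diffusions for $U$ and $U+\psi$, started from $\nu$ and $\nu'$, with the same Brownian motion. By \eqref{weighted} and (H2), their difference $w$ satisfies
\[
\frac12\frac{\d}{\d t}|w|_p^2\le-\frac12|w|_p^2+17\Lambda K+|w|_p\sup|\nabla\psi|_p,\qquad
\frac12\frac{\d}{\d t}|w|^2\le-|w|^2+KL+|w|\sup|\nabla\psi| .
\]
So almost surely $\limsup_{t\to\infty}|w|_p\le C_0+2\sup|\nabla\psi|_p$ and $\limsup_{t\to\infty}|w|\le\sqrt{KL}+\sup|\nabla\psi|$. The joint laws at time $t$ are couplings of $\nu$ and $\nu'$, hence tight. Any limit point as $t\to\infty$ has the required properties.

(b) By mollification we may assume that $\psi$ is as in (a). Let $S=a_1C_0+a_2\sqrt{KL}\ge a_1+a_2>0$ and $\phi(t)=\log\E_\nu e^{t(\psi-\E_\nu\psi)}$. Then $\phi'(t)$ is the change in the mean of $\psi$ when $\nu$ is tilted by $e^{t\psi}$. Since $|\nabla\psi|_p\le|\nabla\psi|\le S$, part (a) gives $|\phi'(t)|\le S+2|t|S^2$. Hence $\phi(\pm1/S)\le2$. From $\cosh y\ge1+y^2/2$ we get $\Var_\nu(\psi)\le2(e^2-1)S^2\le16S^2$.
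\end{proof}

\begin{lemma}\label{lem:cov}
There is $\chi=\chi(\Lambda,K)$, independent of $L$, such that every measure $\nu$ as in Lemma~\ref{lem:couple} has covariance matrix $\Cov(\nu)\preceq\chi I$.
\end{lemma}
\begin{proof}
We will twice use the following splitting. Suppose that $|g(z)-g(z')|\le A+\mathsf d(z,z')$, where $\mathsf d(z,z')$ is a norm of $z-z'$. Then $g_2(z)=\inf_{z'}[g(z')+\mathsf d(z,z')]$ lies between $g-A$ and $g$. Hence
\begin{equation}\label{split}
g=g_1+g_2,\qquad0\le g_1\le A,\qquad|g_2(z)-g_2(z')|\le\mathsf d(z,z').
\end{equation}
Fix a site $p$ and a linear function $F$ of $z_p$ of norm one. For $k\le p$ let $H_k(z_{<k},z_k)=\E_\nu[F\mid z_{\le k}]$. Lemma~\ref{lem:couple} applies to all the conditional laws below.

\medskip\noindent\textbf{1. Dependence on the distant past}\\
Let $k<p$, and let $v$ be supported on the sites before $k$. Then $\partial_vH_k=-\Cov(F,\partial_vU\mid z_{\le k})$. By (H1), $\partial_vU$ is $\delta_L|v|$-Lipschitz in $z_{>k}$. So Lemma~\ref{lem:couple}(b) shows that
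\begin{equation}\label{past}
H_k\text{ is $\zeta$-Lipschitz in }z_{<k},\qquad\zeta=16C_0\sqrt{KL}\,\delta_L .
\end{equation}
This is trivially true for $k=p$ as well.

\medskip\noindent\textbf{2. Changing one boundary value}\\
Fix $k<p$ and $z_{<k}$. Let $\nu_y$ be the law of $z_{>k}$ given $z_{<k}$ and $z_k=y$, and let $r=|y-y'|$. Then $\nu_{y'}\propto e^{-\psi}\nu_y$ with $\psi=U(z_{<k},y',\cdot)-U(z_{<k},y,\cdot)$. By (H1), $\nabla\psi$ is a vector of norm at most $\Lambda r$ at the site $k+1$, plus a vector of norm at most $\delta_Lr$.

Choose an integer $l=l(\Lambda)\ge1$ with $\Lambda e^{-\alpha(l-1)/2}\le1/16$. Lemma~\ref{lem:couple}(a) gives a coupling of $\nu_y$ and $\nu_{y'}$ with
\begin{equation}\label{three}
|Z_j-Z_j'|\le C_0+4\Lambda r\ \ (j>k),\qquad|Z_{k+l}-Z_{k+l}'|\le C_0+\frac r4,\qquad|Z-Z'|\le\sqrt{KL}+2\Lambda r,
\end{equation}
where the second bound applies if $k+l$ is a site. Consequently
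\[
\KL(\nu_y|\nu_{y'})+\KL(\nu_{y'}|\nu_y)=\E[\psi(Z)-\psi(Z')]\le\Lambda r(C_0+4\Lambda r)+\delta_Lr\big(\sqrt{KL}+2\Lambda r\big).
\]
Since $\delta_L\sqrt{KL}\le1$, this is at most a constant $C_1$ when $r\le4C_0$. The Bretagnolle--Huber inequality $\TV\le1-\frac12e^{-\KL}$ \cite[Section~2.4]{Ts} gives
\begin{equation}\label{doeblin}
\TV(\nu_y,\nu_{y'})\le1-\kappa\quad\text{if }r\le4C_0,\qquad\kappa=\tfrac12e^{-C_1}.
\end{equation}
Set $\theta=\kappa/(2C_0)$. We claim that, for all $r$,
\begin{equation}\label{harris}
\TV(\nu_y,\nu_{y'})+\theta\Big(C_0+\frac r4\Big)\le\Big(1-\frac\kappa2\Big)(1+\theta r).
\end{equation}
For $r\le4C_0$, the left side is at most $1-\kappa/2+\theta r/4$ by \eqref{doeblin}. For $r>4C_0$ it is at most $1+\theta r/2$. In that case $\theta r>2\kappa$, and so $\frac{1+\theta r/2}{1+\theta r}\le\frac{1+\kappa}{1+2\kappa}\le1-\frac\kappa2$. This proves the claim.

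\medskip\noindent\textbf{3. Contraction along the chain}\\
Let $A_k$ be the least constant such that
\[
|H_k(z_{<k},y)-H_k(z_{<k},y')|\le A_k(1+\theta|y-y'|)\qquad\text{for all }z_{<k},y,y' .
\]
By the first bound in \eqref{three}, and directly for $k=p$, we have $A_k\le C_0+4\Lambda/\theta$ for all $k\le p$.

Suppose that $k+l\le p$, and put $g(Z)=H_{k+l}(z_{<k},y,Z_{k+1},\dots,Z_{k+l})$. The tower property and \eqref{past} give
\begin{gather*}
H_k(z_{<k},y)=\E_{\nu_y}g,\qquad|H_k(z_{<k},y')-\E_{\nu_{y'}}g|\le\zeta r,\\
|g(Z)-g(Z')|\le A_{k+l}+A_{k+l}\theta|Z_{k+l}-Z_{k+l}'|+\zeta|Z-Z'| .
\end{gather*}
Split $g$ as in \eqref{split}. Estimate the bounded part by total variation, and the Lipschitz part by the coupling \eqref{three}. With \eqref{harris} we obtain
\[
|H_k(z_{<k},y)-H_k(z_{<k},y')|\le A_{k+l}\Big(1-\frac\kappa2\Big)(1+\theta r)+\zeta\big(\sqrt{KL}+3\Lambda r\big).
\]
Thus $A_k\le(1-\kappa/2)A_{k+l}+CL\delta_L$. By iteration,
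\[
A_k\le C(1-\kappa/2)^{(p-k)/l}+CL\delta_L .
\]

\medskip\noindent\textbf{4. The covariance matrix}\\
We have $|H_k(z)-H_k(z')|\le A_k+A_k\theta|z_k-z_k'|+\zeta|z-z'|$. By \eqref{split} and Lemma~\ref{lem:couple}(b), $\Var_\nu(H_k)^{1/2}\le CA_k+CL\delta_L$. If $\tilde F$ is a linear function of $z_k$ of norm one, the same lemma gives $\Var_\nu(\tilde F)^{1/2}\le4C_0$. Hence
\[
|\Cov_\nu(\tilde F,F)|=|\Cov_\nu(\tilde F,H_k)|\le C(1-\kappa/2)^{(p-k)/l}+CL\delta_L .
\]
This bounds the norm of the $(k,p)$ block of $\Cov(\nu)$. In each row the block norms sum to at most $C+CL^2\delta_L$, and $L^2\delta_L\le1$. Schur's test completes the proof.
\end{proof}

The next lemma is known; see Chen and Eldan \cite{CE}, and \cite{BB2} for a closely related criterion. We include the short proof.
\begin{lemma}\label{lem:loc}
Let $U\in\mathcal U(\delta)$ and $\nu\propto e^{-U}$. Suppose that every measure $\nu_{t,g}\propto e^{\langle g,z\rangle-t|z|^2/2}\nu$, with $t\ge0$ and $g\in E$, has covariance at most $\chi'I$. Then
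\[
e^{-(\Lambda+1)\chi'}\Ent_\nu(f)\le\frac12\int\frac{|\nabla f|^2}f\,\d\nu .
\]
\end{lemma}
\begin{proof}
The logarithmic Laplace transform of $\nu_{t,g}$ has Hessian at most $\chi'I$. The variational formula for the entropy therefore gives
\begin{equation}\label{stab}
|\Cov_{\nu_{t,g}}(f,z)|^2\le2\chi'\,\E_{\nu_{t,g}}(f)\,\Ent_{\nu_{t,g}}(f).
\end{equation}
Let $Z\sim\nu$ and $g_t=tZ+B_t$, with $B$ an independent Brownian motion. The law of $Z$ given $(g_s)_{s\le t}$ is $\nu_t=\nu_{t,g_t}$. By the filtering equation, the bounded martingale $\mathcal M_t=\E_{\nu_t}f$ satisfies $\d\mathcal M_t=\langle\Cov_{\nu_t}(f,z),\d\tilde B_t\rangle$ for a Brownian motion $\tilde B$. Let
\[
\mathcal H(t)=\E\Ent_{\nu_t}(f)=\E_\nu(f\log f)-\E(\mathcal M_t\log\mathcal M_t).
\]
It\^o's formula and \eqref{stab} give $\mathcal H'=-\frac12\E\big[|\Cov_{\nu_t}(f,z)|^2/\mathcal M_t\big]\ge-\chi'\mathcal H$. At $t=\Lambda+1$ the measure $\nu_t$ is $1$-strongly log-concave. The Bakry--\'Emery criterion and $\E\nu_t=\nu$ give $\mathcal H(\Lambda+1)\le\frac12\int|\nabla f|^2/f\,\d\nu$. Since $\mathcal H(0)=\Ent_\nu(f)$, the lemma follows.
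\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
With $\chi$ from Lemma~\ref{lem:cov}, define in this order
\[
\rho_1=e^{-(\Lambda+1)\chi},\qquad L=\lceil8\Lambda/\rho_1\rceil,\qquad\delta_0=\min(\delta_L,\rho_1/8),\qquad\rho_0=e^{-2(\Lambda+1)/\rho_1}.
\]
This is possible because $\chi$ does not depend on $L$. Let $U\in\mathcal U(\delta_0)$ and $\mathcal A=\Delta-\langle\nabla U,\nabla\rangle$. We use the following standard fact \cite[Section~4.8]{BGL}: the Poincar\'e inequality $\varrho\Var_\nu\phi\le\int|\nabla\phi|^2\d\nu$ holds if and only if $\int(\mathcal A\phi)^2\d\nu\ge\varrho\int|\nabla\phi|^2\d\nu$ for all $\phi\in C_c^\infty$. We also use the Bochner identity
\begin{equation}\label{bochner}
\int(\mathcal A\phi)^2\d\nu=\int\Big(\|\nabla^2\phi\|_{\rm HS}^2+\langle\nabla\phi,\nabla^2U\,\nabla\phi\rangle\Big)\d\nu .
\end{equation}

\medskip\noindent\textbf{1. Spectral gap on blocks}\\
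Let $B$ be an interval of at most $L$ sites in one chain. Given the other variables, the conditional law of $z_B$ and all its tilts in Lemma~\ref{lem:loc} satisfy Lemma~\ref{lem:cov}. So this law satisfies a log-Sobolev inequality, and hence a Poincar\'e inequality, with constant $\rho_1$. Apply the fact above and \eqref{bochner} to it, and integrate over the other variables:
\begin{equation}\label{block}
\int\Big(\|\nabla_B^2\phi\|_{\rm HS}^2+\langle\nabla_B\phi,\nabla_B^2U\,\nabla_B\phi\rangle\Big)\d\nu\ge\rho_1\int|\nabla_B\phi|^2\d\nu .
\end{equation}

\medskip\noindent\textbf{2. Averaging over partitions}\\
For $s\in\{0,\dots,L-1\}$, cut every chain between $j$ and $j+1$ whenever $j\equiv s\pmod L$. Sum \eqref{block} over the resulting blocks and compare with \eqref{bochner}. The omitted entries of $\nabla^2\phi$ contribute a nonnegative amount. The part of $\mathsf R$ that connects different blocks has norm at most $2\delta_0$. The corresponding part of $\mathsf T$ involves only the cut edges. Hence
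\[
\int(\mathcal A\phi)^2\d\nu\ge(\rho_1-2\delta_0)\int|\nabla\phi|^2\d\nu-2\Lambda\sum_i\sum_{j\equiv s}\int|\nabla_{i,j}\phi|\,|\nabla_{i,j+1}\phi|\,\d\nu .
\]
Each edge is cut for exactly one $s$. Averaging over $s$ gives
\[
\int(\mathcal A\phi)^2\d\nu\ge\Big(\rho_1-2\delta_0-\frac{2\Lambda}L\Big)\int|\nabla\phi|^2\d\nu\ge\frac{\rho_1}2\int|\nabla\phi|^2\d\nu .
\]

\medskip\noindent\textbf{3. From the spectral gap to the log-Sobolev inequality}\\
By Step~2, the measure of every $U\in\mathcal U(\delta_0)$ has spectral gap at least $\rho_1/2$, and so has covariance at most $(2/\rho_1)I$. The class is preserved by the tilts in Lemma~\ref{lem:loc}. That lemma, with $\chi'=2/\rho_1$, gives the log-Sobolev inequality with constant $\rho_0$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{FH} R.~P. Feynman and A.~R. Hibbs. \emph{Quantum Mechanics and Path Integrals}. McGraw-Hill, 1965.
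\bibitem{LLZ} J.~Lu, Y.~Lu and Z.~Zhou. Continuum limit and preconditioned Langevin sampling of the path integral molecular dynamics. \emph{J. Comput. Phys.}, 423:109788, 2020.
\bibitem{KBM} R.~Korol, N.~Bou-Rabee and T.~F. Miller. Cayley modification for strongly stable path-integral and ring-polymer molecular dynamics. \emph{J. Chem. Phys.}, 151, 2019.
\bibitem{BE} N.~Bou-Rabee and A.~Eberle. Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 9:207--242, 2021.
\bibitem{YZ} X.~Ye and Z.~Zhou. Dimension-free ergodicity of path integral molecular dynamics. arXiv:2307.06510.
\bibitem{Z} B.~Zegarlinski. The strong decay to equilibrium for the stochastic dynamics of unbounded spin systems on a lattice. \emph{Comm. Math. Phys.}, 175, 1996.
\bibitem{MN} G.~Menz and R.~Nittka. Decay of correlations in 1D lattice systems of continuous spins and long-range interaction. arXiv:1309.0857.
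\bibitem{BD} R.~Bauerschmidt and B.~Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. arXiv:2202.02295.
\bibitem{AKKR} S.~Albeverio, Y.~Kondratiev, Y.~Kozitsky and M.~R\"ockner. Small mass implies uniqueness of Gibbs states of a quantum crystal. \emph{Comm. Math. Phys.}, 241, 2003.
\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. arXiv:1908.04746.
\bibitem{BDL} N.~Barashkov, G.~Di Ges\`u and P.~Laarne. $L^2$ convergence rates for singular stochastic wave dynamics. arXiv:2610.17815.
\bibitem{Lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
\bibitem{LL1} B.~Li and J.~Lu. Space-time HWI inequalities and the Wasserstein current for kinetic equations. arXiv:2611.04831.
\bibitem{LL2} B.~Li and J.~Lu. Entropic hypocoercivity via the Polchinski flow: an application to the lattice sine-Gordon model. arXiv:2610.35759.
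\bibitem{BB1} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.
\bibitem{AJKPV} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. \emph{Proc. SODA}, 2024.
\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{He} B.~Helffer. Remarks on decay of correlations and Witten Laplacians III. Application to logarithmic Sobolev inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 35, 1999.
\bibitem{Le} M.~Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. In \emph{S\'eminaire de Probabilit\'es XXXV}. Springer, 2001.
\bibitem{Kn} S.~Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. \emph{J. Stat. Phys.}, 52, 1988.
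\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Proc. FOCS}, 2022.
\bibitem{BB2} R.~Bauerschmidt and T.~Bodineau. Log-Sobolev inequality for the continuum sine-Gordon model. arXiv:1907.12308.
\bibitem{Vi} C.~Villani. \emph{Hypocoercivity}. Mem. Amer. Math. Soc., 202, 2009.
\bibitem{Her} F.~H\'erau. Short and long time behavior of the Fokker--Planck equation in a confining potential and applications. \emph{J. Funct. Anal.}, 244, 2007.
\bibitem{Mo} P.~Monmarch\'e. Generalized $\Gamma$ calculus and application to interacting particles on a graph. \emph{Potential Anal.}, 50:439--466, 2019.
\bibitem{CPMM} M.~Ceriotti, M.~Parrinello, T.~E. Markland and D.~E. Manolopoulos. Efficient stochastic thermostatting of path integral molecular dynamics. \emph{J. Chem. Phys.}, 133, 2010.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
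\bibitem{Ts} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
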